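# Learn-and-Adapt Resource Allocation on Arbitrary Sample Paths with an Optimal Cost-Delay Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online SAGA and related dual methods reach an $O(\mu)$ optimality gap with queues of order $\log^2(\mu)/\sqrt\mu$ when network states are independent and identically distributed (i.i.d.). This paper removes the probabilistic assumption. A causal scheme is developed that, on every sample path, attains $1+\delta$ times the gap of any clairvoyant schedule with buffer $B$, plus $\mu$ per slot. Given capacity slack, its queues are of order $B\delta^{-1/2}\log(e\delta/\mu)$. This order is optimal jointly in $B$, $\delta$ and $\mu$, even for Markov states with known statistics. For stationary states with Hurst exponent $H$ and enough moments, the same scheme attains the optimal tradeoff $[\mu,\mu^{-H/(2-2H)}]$. The i.i.d. case gives $[\mu,1/\sqrt\mu]$, with an almost sure cost bound.

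## I. Introduction

Cloud networks save energy by deferring work, and pay for the saving in delay. Chen, Mokhtari, Wang, Ribeiro and Giannakis [1] showed that learning the Lagrange multipliers improves this exchange. For strongly convex costs and i.i.d. states, their online SAGA achieves the cost-delay tradeoff $[\mu,\log^2(\mu)/\sqrt\mu]$ with high probability. They left almost sure guarantees and non-stationary dynamics open.

The same tradeoff was later obtained with simpler updates [2], and related multiplier-based designs appear in [3], [4]. A square-root lower bound goes back to Berry and Gallager [5], and Neely [6] came within one logarithm of it for wireless downlinks. Qu and Varma [7] recently attained it without a logarithm for a controlled M/M/1 queue with known parameters. These results concern short-memory randomness, whereas workloads and renewables may have long memory or no stationary law.

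The closest work on arbitrary sample paths is by Neely [8] and Liang and Modiano [9]. Drift-plus-penalty with weight $V$ loses $O(W/V)$ per slot against a $W$-slot lookahead schedule, and its queues grow with $V$. Accuracy $\mu$ thus calls for queues of order at least $W/\mu$ under that analysis. The tracking method of [9] avoids this, but needs finitely many states and one action queue for each. Comparison with an offline schedule that has smaller buffers is also familiar from adversarial routing [10]. Related scalar smoothing problems are studied for Brownian and fractional Brownian inputs in [11], [12].

This paper makes three contributions.

- **c1)** A learn-and-adapt scheme is shown to be $(1+\delta)$-competitive in the *optimality gap*, up to an additive $\mu$, on every sample path. Its buffer exceeds that of the benchmark by a factor of order $\delta^{-1/2}\log(e\delta/\mu)$.
- **c2)** This factor is proved necessary for every causal schedule. No constant competitive ratio, however large, removes the logarithm.
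- **c3)** For stationary states, optimal delay exponents are obtained without logarithmic loss. The square-root law holds when the normalized cumulative net input has a bounded moment of order above four, and can fail below four.

*Outline.* Sections II and III set up the problem. Section IV gives the algorithm, Section V its guarantees, and Section VI examples. Section VII concludes, and the proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $[y]^+=\max\{y,0\}$, and $[y]_a^b$ is the projection onto $[a,b]$. Scalar maps and inequalities act entrywise. Logarithms are natural. Positive constants $C,c$ may change between lines. They depend only on the network size and the constants in the stated assumptions, and never on $B,\delta,\mu,T$ or the tuning parameters.

## II. Network Modeling Preliminaries

**Network constraints.** There are $n$ queues. In slot $t\ge1$, an allocation $x_t$ from a compact convex set $\mathcal X$ produces the net input $g_t=Ax_t+c_t$. The queues obey

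$$q_{t+1}=[q_t+g_t]^+=q_t+g_t+u_t,\qquad q_1=0,\tag{1}$$

where $u_t\ge0$ is unused service. No work is dropped. In [1], $A$ is a node-incidence matrix and $\mathcal X$ is a box; neither restriction is needed here.

**Operation costs.** Slot $t$ costs $\Psi_t(x_t)$, and the state $s_t$ determines $(\Psi_t,c_t)$. A *schedule* is any sequence in $\mathcal X$, and may depend on the future. It is *causal* if $x_t$ depends only on $s_1,\dots,s_t$ and private randomness.

Most converses below use the *single-server network*

$$n=1,\quad g_t=c_t-x_t,\quad \mathcal X=[0,1],\quad \Psi_t(x)=x^2/2,\quad c_t\in[1/4,1/2].\tag{2}$$

## III. The Resource Allocation Problem

### A. Lagrange dual

For $\lambda\ge0$, let

$$\mathcal L_t(x,\lambda)=\Psi_t(x)+\lambda^\top(Ax+c_t),\qquad \mathcal D_t(\lambda)=\min_{x\in\mathcal X}\mathcal L_t(x,\lambda).\tag{3}$$

For strongly convex costs the minimizer $x_t(\lambda)$ is unique, and $\nabla\mathcal D_t(\lambda)=Ax_t(\lambda)+c_t$.

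Fix a reference multiplier $\lambda^*\ge0$, unknown to the operator. For stationary states, $\lambda^*$ is the maximizer of $\mathcal D=\mathbb E\mathcal D_t$. For an individual sequence, any $\lambda^*$ satisfying (as4) below is allowed. The natural choice is the hindsight maximizer of $\sum_{t\le T}\mathcal D_t$.

### B. Optimality gap

The gap of a schedule is its cost above the dual bound, with unfinished work charged at $\lambda^*$:

$$G_T(x)=\sum_{t=1}^T\big(\Psi_t(x_t)-\mathcal D_t(\lambda^*)\big)+\lambda^{*\top}q_{T+1}.\tag{4}$$

With $E_t=\mathcal L_t(x_t,\lambda^*)-\mathcal D_t(\lambda^*)\ge0$, recursion (1) gives

$$G_T(x)=\sum_{t=1}^T\big(E_t+\lambda^{*\top}u_t\big)\ge0.\tag{5}$$

For stationary states, define

$$\bar G(x)=\limsup_{T\to\infty}\frac{\mathbb EG_T(x)}T,\qquad \bar Q(x)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|q_t\|_\infty.\tag{6}$$

If queue increments are bounded by $M$, then $\|q_T\|_\infty^2\le2M\sum_{t\le T}\|q_t\|_\infty$. Hence $\bar Q<\infty$ implies $\mathbb E\|q_T\|=o(T)$, and $\bar G$ is then the long-run cost minus $\mathcal D(\lambda^*)$. In particular, the optimal stable cost $\Psi^*$ of [1] satisfies $\Psi^*\ge\mathcal D(\lambda^*)$.

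## IV. Learn-and-Adapt with a Price Ladder

The analysis uses the following assumptions.

**(as1)** *For some $M\ge1$, $|\Psi_t(x)|\le M$ and $\|Ax+c_t\|_\infty\le M$ for all $t$ and $x\in\mathcal X$.*

**(as2)** *Each $\Psi_t$ is continuous and $\sigma$-strongly convex.* Write $L=\|A\|^2/\sigma$.

**(as3)** *For a known $\zeta>0$, there is a schedule $x^{\rm s}$ whose queue under inflated load,*

$$q^{\rm s}_{t+1}=[q^{\rm s}_t+Ax^{\rm s}_t+c_t+\zeta\mathbf 1]^+,\qquad q_1^{\rm s}=0,\tag{7}$$

*has time averages bounded by a constant (in expectation, for random states).*

**(as4)** *Each $\mathcal D_t$ is $\epsilon$-strongly concave on $\{\lambda\ge0:\|\lambda-\lambda^*\|\le R\}$. Costs are scaled so that $\lambda^*\in[0,1/2]^n$.*

Condition (as3) is a sample-path form of Slater's condition, and $x^{\rm s}$ need not be known or causal. Condition (as4) localizes the curvature assumption of [1]. Some localization is necessary, because $\nabla\mathcal D_t$ is bounded. The scaling needs only an upper bound on $\lambda^*$. Network (2) satisfies all four conditions with absolute constants, using $x^{\rm s}_t=1$ and $\zeta=R=1/2$.

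### A. The price ladder

The design parameters are an integer $K\ge1$ and a length $\ell>0$. For $k=1,\dots,K$, define rung heights and widths by

$$\rho=\frac1{2^K-1},\qquad r_k=2^{k-1}\rho,\qquad \ell_k=\ell\Big(\frac1{k^2}+\frac1{(K+1-k)^2}+\frac1K\Big).\tag{8}$$

Let $a_k=\sum_{j\le k}\ell_j$, $a_0=0$ and $a=a_K$. Then

$$\sum_kr_k=1,\qquad \ell\le a\le5\ell,\qquad \ell_k\ge\ell/K,\qquad \ell_k\le4\ell_{k-1}\quad(k\ge2).$$

Let $\phi$ be the continuous odd function that rises linearly by $r_k$ on $[a_{k-1},a_k]$ and equals $1$ beyond $a$. Define an entrywise price and an overload surcharge by

$$\pi(y;\lambda)=[\lambda+\phi(y-2a)]_0^1,\qquad \beta(y)=\Theta\,\Pi\big([y-4a\mathbf 1]^+/a\big).\tag{9}$$

Here $\Pi$ projects onto the Euclidean unit ball, and $\Theta=4(n+1)M/\zeta$. A node's price is $0$ below backlog $a$, equals $\lambda$ at $2a$, and is $1$ above $3a$.

### B. Learning while adapting

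**Algorithm 1.** Set $\lambda_1=0$. In each slot $t$:

1. *Pricing.* Form $\pi_t=\pi(q_t;\lambda_t)$ and $\gamma_t=\pi_t+\beta(q_t)$.
2. *Adaptation.* Observe $s_t$, allocate $x_t=x_t(\gamma_t)$, and update the queues by (1).
3. *Learning.* With $d_t=\pi_t-\lambda_t$, set $\lambda_{t+1}=[\lambda_t+d_t/t]_0^{1/2}$.

**Remark 1 (Relation to earlier schemes).**

(P1) Adding a queue correction to a learned multiplier comes from [1], [2], [4], where the correction is linear.

(P2) Steering a queue toward an interior level with an exponential potential appears in [6]. Controls that steepen near the boundary appear in [7], [11].

(P3) Potentials in the difference of online and offline backlogs are standard in speed scaling [13]. The learning step is online gradient descent on a squared loss [14]. The analysis here gives each rung its own comparison backlog, and charges all pricing errors to the algorithm's own gap.

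**Remark 2 (Complexity).** Each slot takes one Lagrangian minimization and $O(nK)$ further operations. No samples or past gradients are stored.

## V. Optimality and Stability of the Price Ladder

Assumptions (as1)–(as4) hold throughout. In the upper bounds, $x$ and $q$ refer to Algorithm 1. The first step shows that large price corrections must be reflected in the gap.

**Lemma 1.** *On every sample path,*

$$\sum_{t\le T}\|d_t\|^2\le CG_T(x)+n\log(eT).\tag{10}$$

*Proof.* See Appendix A.

The surcharge controls the queues regardless of what has been learned.

**Theorem 1.** *On every sample path,*

$$\frac1T\sum_{t\le T}\|q_t\|_\infty\le5a+C\Big(1+\frac1T\sum_{t\le T}\|q_t^{\rm s}\|\Big).$$

*The same holds with both averages replaced by maxima.*

*Proof.* See Appendix B.

To bound the cost, measure the burstiness of a sequence $w_t\in\mathbb R^n$ by

$$\omega_T(r,h)=\min_{\|z_1\|_\infty,\dots,\|z_{T+1}\|_\infty\le h}\ \sum_{t\le T}\sum_i\big[|w_{t,i}-z_{t+1,i}+z_{t,i}|-r\big]^+.\tag{11}$$

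This is the input left over by a two-sided version of the leaky bucket [15], with rate $r$ and range $[-h,h]$. Write $W_t=\sum_{j\le t}w_j$.

**Lemma 2.** *There is a constant $C_0\ge8$ with the following property. Let $0<\eta\le1/4$ and $\ell\ge4KM/\eta$. For every schedule $x^\circ$ and every sequence $w_t\ge Ax_t^\circ+c_t$,*

$$
\begin{aligned}
(1-C_0\eta^2)G_T(x)\le{}&\sum_{t\le T}\big(\Psi_t(x_t^\circ)-\mathcal D_t(\lambda^*)\big)+\|W_T\|_1+\sum_{t\le T}\frac{\|W_t\|_1}{t}\\
&+C_0\Big(\eta^2\rho^2T+a\log(eT)+\sum_kr_k\,\omega_T(\eta^2r_k,\eta\ell_k/2)\Big).
\end{aligned}\tag{12}
$$

*Proof.* See Appendix C.

### A. Arbitrary sample paths

The main result is stated in terms of

$$\Gamma(\delta,\mu)=\delta^{-1/2}\log(e\delta/\mu).$$

**Theorem 2.** *Let $B\ge M$ and $0<\mu\le\delta\le1$. Choose the least $K$ with $\rho^2\le\mu/\delta$, and $\ell=4KB\sqrt{2C_0/\delta}$. Then $a\le CB\Gamma$. Moreover, for every state sequence, every horizon $T$ and every schedule $x^\circ$,*

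$$G_T(x)\le(1+\delta)G_T(x^\circ)+\mu T+CN_T+CB\Gamma\log(eT),\tag{13}$$

*where $N_T$ counts the slots $t\le T+1$ with $\|q_t^\circ\|_\infty>B$.*

*Proof.* See Appendix D.

A benchmark with buffer $B$ has $N_T=0$. By Theorem 1, the average queue of Algorithm 1 is $O(B\Gamma)$, and so is its peak when $q^{\rm s}$ is bounded. For fixed $\delta$, this is $O(B\log(e/\mu))$. For $\delta=\mu$, it is $O(B/\sqrt\mu)$, and the long-run loss against the benchmark is $O(\mu)$.

Neither factor in $\Gamma$ can be improved.

**Theorem 3.** *Consider network (2), an integer $B\ge1$, and either parameter range below. There exist a load driven by a stationary finite Markov chain and a schedule $x^\circ$ with $q_t^\circ\le B$ such that every causal schedule satisfying*

$$\bar G(x)\le(1+\delta)\bar G(x^\circ)+\mu\tag{14}$$

*obeys the following bound, even if it knows the chain. The constant $c$ is absolute.*

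*(a) If $0<\mu\le\delta\le10^{-5}$, then $\bar Q(x)\ge cB\Gamma(\delta,\mu)$.*

*(b) If $\delta>0$ is arbitrary and $\mu\le\mu_0(\delta)$, then $\bar Q(x)\ge cB\log(1/\mu)/\log(2+\delta)$.*

*Proof.* See Appendix E.

For small $\mu$, part (a) and part (b) with $\delta=1$ show that $B\Gamma$ is optimal throughout $\mu\le\delta\le1$.

### B. Stationary states

Let the states be stationary and ergodic. Put $g_t^*=\nabla\mathcal D_t(\lambda^*)$ and $w_t=g_t^*-\mathbb Eg_t^*$. Suppose that, for some $H\in(0,1)$ and $p>1/H$ with $pH\ne2$,

$$\mathbb E\|W_m\|^p\le C_*m^{pH}\qquad\text{for all }m\ge1.\tag{15}$$

Define

$$\alpha=\frac{\max\{H/2,\,1/p\}}{1-H}.$$

**Theorem 4.** *Assume (15). Choose the least $K$ with $\rho^2\le\mu$, and $\ell=\mu^{-\alpha}$. For all sufficiently small $\mu$, Algorithm 1 has $\bar G(x)\le C\mu$, $\bar Q(x)\le C\mu^{-\alpha}$, and*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Psi_t(x_t)\le\Psi^*+C\mu\qquad\text{almost surely}.$$

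*Proof.* See Appendix F.

Both branches of the exponent are needed.

**Theorem 5.** *The following hold for all sufficiently small $\mu$.*

*(a) Assume (15) with $pH>2$. Suppose that some node has $\lambda_i^*>0$ and $\mathbb EW_{m,i}^2\ge c_*m^{2H}$ for large $m$, where $c_*>0$. Then every schedule with $\bar G\le\mu$, causal or not, has $\bar Q\ge c\mu^{-\alpha}$. Here $c$ also depends on $\lambda_i^*$.*

*(b) Let $H\ge1/2$, $p\ge2$ and $1<pH<2$. Network (2) admits a stationary ergodic load, depending on $\mu$, for which every causal schedule with $\bar G\le\mu$ has $\bar Q\ge c\mu^{-\alpha}$. This load satisfies (15) with $C_*$ independent of $\mu$.*

*Proof.* See Appendix G.

## VI. Examples

**I.i.d. and Markov states.** For i.i.d. states or a finite irreducible Markov chain, centered sums of bounded functions satisfy (15) with $H=1/2$ for every $p$. This follows from Azuma's inequality, using Poisson's equation in the Markov case.

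The Slater policy of [1], with slack $2\zeta$, supplies (as3). Indeed, let $S_m$ be its centered net input at one node over the last $m$ slots. That node's queue in (7) is at most $\sum_m[S_m-\zeta m]^+$. Its mean is at most $C\sum_m m^{1-p/2}$, which is finite for $p>4$.

Theorem 4 therefore sharpens [1, Theorems 3 and 4] to $[\mu,1/\sqrt\mu]$, with an almost sure cost bound.

**Long-memory load.** In network (2), let $c_t$ be a strictly increasing Lipschitz function of $X_t$. Here $X_t$ is a stationary Gaussian sequence whose covariance at lag $j$ is asymptotic to $cj^{2H-2}$, with $H>1/2$. The covariance matrix of $m$ consecutive terms has norm $O(m^{2H-1})$, so Gaussian concentration gives (15) for every $p$. Projection onto the linear span of the $X_t$ gives $\mathbb EW_m^2\ge cm^{2H}$ for large $m$. The optimal queue length is thus of order exactly $\mu^{-H/(2-2H)}$.

## VII. Concluding Remarks

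A nonlinear queue price and a running average suffice to approach clairvoyant performance without a model of the states. The required buffer is optimal up to a constant, and the same ladder yields optimal delay exponents for stationary inputs.

The constants depend on the network size and have not been optimized. Tuning uses bounds on the problem constants and, in Theorem 4, the exponent $\alpha$. Removing this prior knowledge and settling the boundary case $pH=2$ remain open.

## Appendix

### A. Proof of Lemma 1

Since $x_t=x_t(\gamma_t)$,

$$E_t=\mathcal D_t(\gamma_t)+\nabla\mathcal D_t(\gamma_t)^\top(\lambda^*-\gamma_t)-\mathcal D_t(\lambda^*).$$

For a concave function on a ray from $\lambda^*$, the height of the tangent at $\lambda^*$ cannot decrease as the tangency point moves outward. Move that point back to distance $\min\{\|\gamma_t-\lambda^*\|,R\}$ and apply (as4). This gives

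$$E_t\ge\frac\epsilon2\min\{\|\gamma_t-\lambda^*\|,R\}^2\ge c\|\pi_t-\lambda^*\|^2.$$

The last step uses $\pi_t=[\gamma_t]_0^1$, which implies $\|\pi_t-\lambda^*\|\le\min\{\|\gamma_t-\lambda^*\|,\sqrt n\}$.

Nonexpansiveness of the projection in the learning step yields

$$t\|\lambda_{t+1}-\lambda^*\|^2\le(t-1)\|\lambda_t-\lambda^*\|^2+\|\pi_t-\lambda^*\|^2-(1-1/t)\|d_t\|^2.$$

Sum over $t$, and use $\|d_t\|^2\le n$ and (5). ∎

### B. Proof of Theorem 1

Put $M'=\sqrt nM$, $g_t^{\rm s}=Ax_t^{\rm s}+c_t$, and

$$\xi_t=[q_t-4a\mathbf 1]^+,\qquad e_t=[q_t-q_t^{\rm s}-4a\mathbf 1]^+,\qquad Z_t=\|e_t\|.$$

Suppose $Z_{t+1}\ge a+M'$. Since $\xi_t\ge e_{t+1}-M\mathbf 1$, we have $\|\xi_t\|\ge a$. Hence $\gamma_t=\pi_t+\Theta\xi_t/\|\xi_t\|$. Optimality of $x_t$ gives $\gamma_t^\top(g_t-g_t^{\rm s})\le2M$, so

$$\frac{\xi_t^\top(g_t-g_t^{\rm s})}{\|\xi_t\|}\le\frac{2(n+1)M}{\Theta}=\frac\zeta2.$$

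The unit vectors $\xi_t/\|\xi_t\|$ and $e_{t+1}/Z_{t+1}$ differ by at most $2(M'+\|q^{\rm s}_{t+1}\|)/Z_{t+1}$. Also, $u_t$ vanishes on the support of $e_{t+1}$. Convexity of $y\mapsto\|[y]^+\|$ now gives

$$Z_{t+1}-Z_t\le\frac{e_{t+1}^\top(g_t-g_t^{\rm s}-\zeta\mathbf 1)}{Z_{t+1}}\le-\frac\zeta2+\frac{4M'(M'+\|q^{\rm s}_{t+1}\|)}{Z_{t+1}}.$$

For $h\ge0$, set $Y_t=[Z_t-a-M'-16M'(M'+h)/\zeta]^+$. Whether or not $Y_{t+1}$ vanishes,

$$\tfrac12(Y_{t+1}^2-Y_t^2)\le Y_{t+1}(Z_{t+1}-Z_t)\le-\tfrac\zeta4Y_{t+1}+4M'\big[\|q^{\rm s}_{t+1}\|-h\big]^+.$$

Summing gives $\sum_{t\le T}Y_t\le(16M'/\zeta)\sum_{t\le T}[\|q_t^{\rm s}\|-h]^+$. Finally, $\|q_t\|_\infty\le4a+\|q_t^{\rm s}\|+Z_t$. Take $h=0$ for the average and $h=\max_{t\le T}\|q_t^{\rm s}\|$ for the maximum. ∎

### C. Proof of Lemma 2

*Step 1: splitting the price.* For scalars $y$ and $\lambda\in[0,1/2]$, define

$$f_k(y;\lambda)=\pi\big([y]_{2a-a_k}^{2a+a_k};\lambda\big)-\pi\big([y]_{2a-a_{k-1}}^{2a+a_{k-1}};\lambda\big).$$

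As a function of $y$, $f_k$ is nondecreasing and $(r_k/\ell_k)$-Lipschitz, with $|f_k|\le r_k$. It vanishes for $|y-2a|\le a_{k-1}$ and is constant for $y\le a$. Moreover,

$$\lambda+\sum_kf_k(y;\lambda)=\pi(y;\lambda),\qquad \lambda+\sum_kf_k(0;\lambda)=0.\tag{16}$$

The surcharge $\beta$ is the gradient of the nonnegative convex function

$$U(y)=\Theta\max_{e\ge0,\ \|e\|\le1}\big\{e^\top(y-4a\mathbf 1)-\tfrac a2\|e\|^2\big\}.$$

*Step 2: the potential.* Let $z^k$ attain $\omega_T(\eta^2r_k,\eta\ell_k/2)$, and put $v_t^k=w_t-z_{t+1}^k+z_t^k$. Define

$$V_t(\lambda)=\sum_i\Big(\lambda_iq_{t,i}+\sum_k\int_{2a}^{q_{t,i}-z^k_{t,i}}f_k(y;\lambda_i)\,dy\Big)+U(q_t-z_t^K).$$

By (16), the $i$th summand equals

$$2a\lambda_i+\int_{2a}^{q_{t,i}}\pi(y;\lambda_i)\,dy-\sum_k\int_{q_{t,i}-z^k_{t,i}}^{q_{t,i}}f_k(y;\lambda_i)\,dy.$$

Since $\sum_k|z^k_{t,i}|\le a/2$, this expression is at least $q_{t,i}-4a$. It is at most $2a$ when $q_{t,i}=0$. It is also $4a$-Lipschitz in $\lambda_i$. Indeed, $f_k$ is $2$-Lipschitz in $\lambda_i$, while $\pi$ is $1$-Lipschitz in $\lambda_i$ and independent of it for $|y-2a|\ge a$.

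Using $U(-z_1^K)=0$ and $\|\lambda_{t+1}-\lambda_t\|_\infty\le1/t$, we obtain

$$\sum_{t\le T}\big(V_{t+1}(\lambda_t)-V_t(\lambda_t)\big)\ge\lambda^{*\top}q_{T+1}-Ca\log(eT).\tag{17}$$

*Step 3: one slot.* Fix $t$, and set

$$y^k=q_{t+1}-z^k_{t+1},\qquad \tilde f_k=f_k(y^k;\lambda_t),\qquad \tilde\gamma=\lambda_t+\sum_k\tilde f_k+\beta(y^K).$$

Monotonicity and (16) give $\tilde\gamma\ge0$. If $u_{t,i}>0$, then $q_{t+1,i}=0$ and every $y_i^k\le a$, so $\tilde\gamma_i=0$. Thus $\tilde\gamma^\top u_t=0$.

The increment of $q_t-z_t^k$ is $g_t+u_t-w_t+v_t^k$. Bound each convex term of the potential by its gradient at the new point:

$$V_{t+1}(\lambda_t)-V_t(\lambda_t)\le\tilde\gamma^\top(g_t-w_t)+\lambda_t^\top w_t+F_t,$$

where $F_t=\sum_k\tilde f_k^\top v_t^k+\beta(y^K)^\top v_t^K$.

Next, $\tilde\gamma^\top(g_t-w_t)\le\tilde\gamma^\top A(x_t-x_t^\circ)$. Strong convexity gives

$$\Psi_t(x_t)-\Psi_t(x_t^\circ)+\gamma_t^\top A(x_t-x_t^\circ)\le-\tfrac\sigma2\|x_t-x_t^\circ\|^2.$$

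Combining these bounds with Young's inequality,

$$\Psi_t(x_t)-\Psi_t(x_t^\circ)+V_{t+1}(\lambda_t)-V_t(\lambda_t)\le\tfrac L2\|\tilde\gamma-\gamma_t\|^2+\lambda_t^\top w_t+F_t.\tag{18}$$

*Step 4: the errors.* We have $\|y^k-q_t\|_\infty\le M+\eta\ell_k/2\le\eta\ell_k$. Call rung $k$ *active* at node $i$ if $f_k(\cdot;\lambda_{t,i})$ is nonzero at $q_{t,i}$ or at $y_i^k$. Every active rung satisfies

$$r_k\le2(|d_{t,i}|+\rho).$$

This is immediate for $k\le2$. For $k\ge3$, one of the two points is farther than $a_{k-1}$ from $2a$. On that side, clipping in (9) has not begun at distance $a_{k-1}$, since otherwise $f_k$ would vanish there. As $\eta\ell_k\le\ell_{k-1}$, the point $q_{t,i}$ lies on the same side at distance at least $a_{k-2}$. Hence $|d_{t,i}|\ge\phi(a_{k-2})=r_k/2-\rho$.

The heights double, so the active heights at node $i$ sum to at most $4(|d_{t,i}|+\rho)$. Each active rung contributes at most $\eta r_k$ to $|\tilde\gamma_i-\gamma_{t,i}|$.

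For the surcharge, let $I=\{i:q_{t,i}\ge3a\}$. On $I$ we have $d_{t,i}\ge1/2$, so $|I|\le4\|d_t\|^2$. Both $[q_t-4a\mathbf 1]^+$ and $[y^K-4a\mathbf 1]^+$ vanish outside $I$. Therefore $\|\beta(y^K)-\beta(q_t)\|\le\Theta\eta\sqrt{|I|}$, and

$$\|\tilde\gamma-\gamma_t\|^2\le C\eta^2(\|d_t\|^2+\rho^2).$$

In $F_t$, only active rungs and nodes of $I$ contribute. Use $|v|\le\eta^2r_k+[|v|-\eta^2r_k]^+$ and $1/2\le r_K\le1$ to get

$$F_t\le C\eta^2(\|d_t\|^2+\rho^2)+C\sum_kr_k\sum_i\big[|v^k_{t,i}|-\eta^2r_k\big]^+.$$

Summation by parts gives $\sum_{t\le T}\lambda_t^\top w_t\le\|W_T\|_1+\sum_{t\le T}\|W_t\|_1/t$. Now sum (18), and apply (17) and Lemma 1. ∎

### D. Proof of Theorem 2

The choice of $K$ gives $K\le1+\log_2(1+\sqrt{\delta/\mu})\le2\log(e\delta/\mu)$. Thus $a\le5\ell\le CB\Gamma$.

Apply Lemma 2 with $\eta^2=\delta/(2C_0)$ and $w_t=q^\circ_{t+1}-q^\circ_t$. Since $\eta\ell_k/2\ge B$, the sequence $z_t=[q_t^\circ]_0^B$ is admissible in (11) for every rung. Its residual has entries at most $M$ in magnitude, and vanishes unless $t$ or $t+1$ is counted by $N_T$. Every $\omega_T$ in (12) is therefore at most $2nMN_T$.

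Here $W_t=q^\circ_{t+1}$. Bounded increments give $\|W_t\|_\infty\le Mt$ and $\|W_T\|_\infty\le B+MN_T$. Hence

$$\|W_T\|_1+\sum_{t\le T}\|W_t\|_1/t\le C\big(B\log(eT)+N_T\big).$$

Substitution in (12) yields

$$(1-\delta/2)G_T(x)\le G_T(x^\circ)+\mu T/2+CN_T+CB\Gamma\log(eT).$$

Conclude using $G_T(x^\circ)\ge0$ and $(1-\delta/2)^{-1}\le1+\delta\le2$. ∎

### E. Proof of Theorem 3

In network (2), $\lambda^*=\mathbb Ec_t$ and $\mathcal D(\lambda^*)=(\mathbb Ec_t)^2/2$. Serving all work at once has gap $G_0=\operatorname{Var}(c_t)/2$. A causal schedule improves on this only through predictable falls in the load.

**Lemma 3.** *If the load is stationary and $\mathbb E[c_t-c_{t-1}\mid s_1,\dots,s_{t-1}]\ge-\vartheta$ for some $\vartheta>0$, every causal schedule satisfies*

$$\bar G\ge G_0-\vartheta\bar Q.$$

*Proof.* Assume $\bar Q<\infty$. Convexity and (1) give $x_t^2/2\ge c_t^2/2+c_t(q_t-q_{t+1})$. Also,

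$$\sum_{t\le T}c_t(q_t-q_{t+1})=\sum_{t=2}^Tq_t(c_t-c_{t-1})-c_Tq_{T+1}.$$

The queue $q_t$ is determined before slot $t$, and $\mathbb Eq_{T+1}=o(T)$. Take expectations and average. ∎

*Part (a).* Put $\tau=32\sqrt\delta$, $\nu=\sqrt{\mu/\delta}$, and

$$b_j=\nu\big((1+\tau)^j-1\big),\qquad \Delta_j=b_j-b_{j-1},\qquad m_j=\lceil B/\Delta_j\rceil.$$

Let $N$ be the largest index with $b_N\le1/4$. The bound on $\delta$ ensures $N\ge2$, and so

$$N\ge\frac{\log(1+1/(4\nu))}{2\tau}\ge c\Gamma.$$

For $1\le j\le N$, the $m_j$ are nonincreasing, $m_j\le2B/\Delta_j$, and

$$\mu+\delta b_j^2\le\delta(\nu+b_j)^2\le\Delta_j^2/256.\tag{19}$$

The load at level $j$ is $1/2-b_j$. Each visit to a level $j\ge1$ lasts $2m_j$ slots. From $1\le j<N$, the level then moves to $j\pm1$, with probabilities that make the mean change of load zero. From $N$ it moves to $N-1$. Let $S$ be the mean time to reach level $0$ after entering level $1$. At level $0$, move to level $1$ with probability $1/S$ per slot.

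The level and its elapsed holding time form a finite Markov chain. Its cycles have mean length $2S$, and Lemma 3 applies with $\vartheta=\Delta_1/S$.

Let $U_j$ be the expected number of moves $j-1\to j$ in a cycle. It equals the expected number of reverse moves. Zero drift gives $U_{j+1}\Delta_{j+1}=U_j\Delta_j$, and $U_1=1$, so $U_j=\Delta_1/\Delta_j$. Level $j\ge1$ has at most $2U_j$ expected visits. Its expected occupation time thus satisfies

$$T_j\le8B\Delta_1/\Delta_j^2,\qquad \sum_{j=1}^NT_j=S.$$

Bounding the variance by the mean squared deficit and using (19),

$$\mu+\delta G_0\le\frac1S\sum_jT_j(\mu+\delta b_j^2)\le\frac{NB\Delta_1}{32S}.\tag{20}$$

The benchmark serves $x_t^\circ=c_t$, except around moves $j-1\to j$ with $j\ge2$. For $m_j$ slots on each side of such a move, it serves the average of the two loads. Any window beginning before slot $1$ is skipped. The windows are disjoint because $m_j\le m_{j-1}$.

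Within a window, the backlog rises to $m_j\Delta_j/2\le B$ and returns to zero. The cost saved is $m_j\Delta_j^2/4\ge B\Delta_j/4$. The expected saving per cycle is at least $(N-1)B\Delta_1/4\ge NB\Delta_1/8$. By the renewal-reward theorem,

$$\bar G(x^\circ)\le G_0-\frac{NB\Delta_1}{16S}.$$

With (20), condition (14) implies $\bar G(x)\le G_0-NB\Delta_1/(32S)$. Lemma 3 gives $\bar Q(x)\ge NB/32$.

*Part (b).* Let $J=\lceil3(1+\delta)\rceil$, and take the largest $N$ with $J^{1-N}/4\ge\sqrt\mu$. Now put $b_j=J^{j-N}/4$ and $m_j=B/b_j$, which is an integer.

A cycle begins with load $1/2$ for a geometric time of mean $m_1$, followed by stage $1$. Stage $j$ has load $1/2-b_j$ for $m_j$ slots. If $j<N$, stage $j+1$ follows with probability $1/J$. In all other cases the cycle ends with $m_1$ recovery slots of load $1/2$. Lemma 3 applies with $\vartheta=b_1^2/B$.

The mean cycle length lies in $[3m_1,4m_1]$. Per cycle, the deficits $1/2-c_t$ have expected sum at most $2B$, and their squares have expected sum $NBb_1$. Hence

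$$G_0\ge(N/8-1/2)b_1^2.$$

After an initial fill, the benchmark holds backlog $B$ and serves the current load, with two exceptions. It serves $1/2$ during the last stage of each cycle, which exactly empties the buffer. It serves $1/2-b_1$ during recovery, which refills it.

No service is wasted, so its gap is half the long-run variance of its service. The expected sum of $(x_t^\circ-1/2)^2$ per cycle is at most $(N/J+1)Bb_1$. Therefore

$$\bar G(x^\circ)\le(N/J+1)b_1^2/6.$$

Since $\mu\le b_1^2$, condition (14) and Lemma 3 imply

$$\bar Q(x)/B\ge N/15-(10+\delta)/6.$$

Finally, $N\ge\log(1/(4\sqrt\mu))/\log J$, which proves the claim for small $\mu$. ∎

### F. Proof of Theorem 4

We first show that, for $0<r\le1$ and $h\ge2M$,

$$\lim_{T\to\infty}\frac{\omega_T(r,h)}T\le Cr^{1-pH}h^{-p(1-H)}\qquad\text{almost surely}.\tag{21}$$

Concatenating minimizers in (11) costs at most $2nh$, so $\omega_T+2nh$ is subadditive. Kingman's theorem [16] states that a nonnegative, integrable subadditive process over an ergodic shift, divided by $T$, converges almost surely to the limit of its normalized means. It thus suffices to bound means, one coordinate at a time.

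Any prefix of a block of length $2^d$ uses at most one dyadic interval of each length. By (15) and $pH>1$,

$$\Big(\mathbb E\max_{j\le2^d}|W_j|^p\Big)^{1/p}\le\sum_{l=0}^d\big(2^{d-l}C_*2^{lpH}\big)^{1/p}\le C2^{dH}.$$

Divide time into blocks whose length $m$ is a power of two in $[h/r,2h/r)$. Call a dyadic interval *rough* if the range of $W$ on it, endpoints included, exceeds $h$. By Markov's inequality, the expected number of rough intervals in a block is at most

$$C\sum_{2^l\le m}\frac m{2^l}\,2^{lpH}h^{-p}\le Cm^{pH}h^{-p}.$$

Bisect rough intervals until none remains. This terminates because $|w_t|\le2M\le h$. Let $z_{j+1}$ be $W_j$ minus its linear interpolant on the resulting pieces. Then $|z|\le h$, and the residual in (11) is the slope of the interpolant.

A block that is not rough has slope at most $h/m\le r$ in magnitude, and contributes nothing. Any other block has at most twice as many pieces as rough intervals, and each piece contributes at most $h$. The expected contribution per slot is at most $C(h/m)m^{pH}h^{-p}$. This proves (21).

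Now apply Lemma 2 with $x_t^\circ=x_t(\lambda^*)$ and $\eta^2=1/(2C_0)$. Its width condition holds for small $\mu$, since $K=O(\log(1/\mu))$. Dual optimality gives $\mathbb Eg_t^*\le0$ and $\lambda^{*\top}\mathbb Eg_t^*=0$. Hence $w_t\ge g_t^*$, and the first sum in (12) equals $-\lambda^{*\top}W_T$. Since $W_T=o(T)$ almost surely, (12) and (21) yield

$$\limsup_{T\to\infty}\frac{G_T(x)}T\le C\mu+C\sum_kr_k^{2-pH}\ell_k^{-p(1-H)}.$$

If $pH>2$, use $\ell_k\ge\ell/k^2$ and $\rho\ge\sqrt\mu/3$. The sum is at most $C\rho^{2-pH}\ell^{-p(1-H)}\le C\mu$.

If $pH<2$, use $\ell_k\ge\ell/(K+1-k)^2$ and $r_k\le2^{k-K}$. The sum is at most $C\ell^{-p(1-H)}=C\mu$.

The almost sure cost bound follows from (4), the ergodic theorem and $\mathcal D(\lambda^*)\le\Psi^*$. As $G_T/T$ is bounded, the reverse Fatou lemma gives $\bar G\le C\mu$. Theorem 1 and (as3) give the queue bound. ∎

### G. Proof of Theorem 5

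*Part (a).* Since $\lambda_i^*>0$, we have $w_{t,i}=g^*_{t,i}$. Hölder interpolation between the first and $p$th moments gives $\mathbb E|W_{m,i}|\ge cm^H$ for large $m$. By (1),

$$w_{t,i}=q_{t+1,i}-q_{t,i}-u_{t,i}-(g_{t,i}-g^*_{t,i}).$$

Strong convexity gives $E_t\ge\|g_t-g_t^*\|^2/(2L)$. By (5) and Cauchy–Schwarz, the long-run means of $u_{t,i}$ and $|g_{t,i}-g^*_{t,i}|$ are at most $\mu/\lambda_i^*$ and $\sqrt{2L\mu}$, respectively.

Sum the displayed identity over $m$ consecutive slots. Take absolute values and expectations, and average over the starting slot. This yields

$$cm^H\le2\bar Q+Cm\sqrt\mu.$$

Taking $m=\lfloor(c/(2C\sqrt\mu))^{1/(1-H)}\rfloor$ proves (a).

*Part (b).* Put $\kappa=p(1-H)=1/\alpha$, $m=\lfloor(256\mu)^{-1/\kappa}\rfloor$ and $\theta=m^{-1-\kappa}$. For independent Bernoulli($\theta$) variables $\xi_t$, set

$$c_t=\tfrac12-\tfrac14\max\{\xi_{t-m+1},\dots,\xi_t\}.$$

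The probability $P$ of the lower load lies in $[m\theta/2,m\theta]$, and is at most $1/2$ for small $\mu$. Thus $G_0=P(1-P)/32\ge m\theta/128$, while $\mu\le m\theta/256$. Lemma 3 with $\vartheta=\theta/4$ gives $\bar Q\ge m/64$.

It remains to verify (15). Both $\mathbb E|w_t|^p$ and $\mathbb Ew_t^2$ are at most $P\le m^{-\kappa}$. For $j\le m$, this gives $\mathbb E|W_j|^p\le j^pm^{-\kappa}\le j^{pH}$.

For $j>m$, split the sum into $J=\lceil j/m\rceil$ consecutive blocks of length $m$, the last possibly shorter. The odd blocks are independent, as are the even blocks. Rosenthal's inequality [17] states that independent centered variables satisfy

$$\mathbb E\Big|\sum_iX_i\Big|^p\le C_p\Big(\sum_i\mathbb E|X_i|^p+\Big(\sum_i\mathbb EX_i^2\Big)^{p/2}\Big),\qquad p\ge2.$$

Apply it to each family and use $1\le p/2\le pH$:

$$\mathbb E|W_j|^p\le Cm^p\big(JP+(JP)^{p/2}\big)\le Cm^{p-\kappa}J^{pH}\le Cj^{pH}.$$

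The constant does not depend on $\mu$. ∎
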